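# Weak-selection thresholds for average-payoff public goods games exist on all connected non-complete networks under pairwise comparison and death-birth, but not under birth-death

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Su expressed the weak-selection threshold for cooperation in networked public goods games (PGGs) as a ratio of two combinations of coalescence times. Their formula leaves the sign of the denominator undetermined, and hence whether cooperation can be favored at all. Computations on networks of at most eight nodes suggested that only complete networks fail. Here we settle this for average payoffs. Under pairwise comparison and death-birth updating, the threshold is finite and positive on every connected non-complete unweighted network, wherever the first cooperator appears. It is at most a constant times the cube of the maximum degree, and this order is optimal. Under birth-death updating the suggestion is false: on certain chains of five cliques, a uniformly placed cooperator is disfavored at every synergy factor, with average or accumulated payoffs. For pairwise comparison, the existence of a threshold extends to weighted networks, all mixed initial states, and all strictly increasing production functions.

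## Short title

Which networks support cooperation in PGGs

## Teaser

The update rule decides whether the complete network is the only obstacle to cooperation under weak selection.

## Introduction

Population structure can allow costly cooperation to spread. For pairwise games under weak selection, the conditions were found first on regular graphs [1, 2] and later on arbitrary weighted graphs [3]. A general first-order expansion of fixation probabilities is also available [4].

Group interactions are usually modeled by the public goods game (PGG), with one game centered on each node [5]. Explicit thresholds are known on regular networks [6, 7]. Wang and Su [8] treated arbitrary networks under pairwise comparison (PC), death-birth (DB) and birth-death (BD) updating. For PC and DB, their condition on the synergy factor is $r>\tau^{(n)}/\Upsilon^{(n)}$, with $n=1$ and $n=2$ respectively. Related work covers other social goods [9], group cooperation on heterogeneous weighted networks [10], and nonlinear games on hypergraphs [11, 12].

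The condition of Ref. [8] presupposes $\Upsilon^{(n)}>0$, although $\Upsilon^{(n)}$ is a sum of terms of both signs. Wang and Su evaluated all 12,111 connected networks with three to eight nodes, and only the complete ones failed under any of the three rules. They proposed this as a fundamental advantage of PGGs over donation games. To our knowledge, no proof for general networks has been given. The closest structural results we know are those of Chowdhury [13], which concern donation games under BD on weighted networks.

Here we prove the proposal for PC and DB with average payoffs and disprove it for BD. We also find the order of the worst threshold, and extend the PC result to nonlinear games, weighted networks and general initial states, three directions raised in Ref. [8].

## Results

### PGGs on a network

Networks are finite, connected, undirected and loopless, with $N\ge2$ nodes. They are unweighted except in Theorem 3. Node $i$ has neighbor set $\mathcal N_i$, degree $k_i$, and group $\mathcal G_i=\{i\}\cup\mathcal N_i$ of size $G_i=k_i+1$. With adjacency entries $k_{ij}$, put

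$$P_{ij}=\frac{k_{ij}}{k_i},\qquad Q_{ij}=\frac{k_{ij}+\mathbf 1_{i=j}}{G_i},\qquad \Delta=I-P .$$

A state is $x\in\{0,1\}^N$, where $x_i=1$ denotes cooperation. A cooperator pays $c>0$ into each of its groups, and each pool is multiplied by $r\geq0$ and shared equally. Since $(Qx)_i$ is the cooperator fraction in $\mathcal G_i$, the vector of average payoffs is

$$f=c\,(rQ^2x-x).$$

The accumulated payoff of $i$ is $G_if_i$. Fitness is $\exp(\delta\times\text{payoff})$, and the update rules are those of Ref. [8]:

- **PC.** A random node picks a random neighbor, and keeps its own strategy or adopts the neighbor's in proportion to their fitnesses.
- **DB.** A random node copies a neighbor chosen in proportion to fitness.
- **BD.** A node chosen in proportion to fitness passes its strategy to a random neighbor.

The first cooperator appears at node $v$ with probability $\mu_v$. Cooperation is *favored* if its fixation probability $\rho_C$ exceeds the neutral value for all sufficiently small $\delta>0$, and *disfavored* if it falls below. A number $r^\star$ is the *threshold* if cooperation is favored for $r>r^\star$ and disfavored for $r<r^\star$.

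### Conditions for the evolution of cooperation

Write $(f,g)=\sum_ik_if_ig_i$ and

$$\mathcal E_n(f,g)=(f,(I-P^n)g),\qquad \mathcal E_n(f)=\mathcal E_n(f,f)\ge0 .$$

For a function $F$ that vanishes at both fixation states, let $\langle F\rangle=\mathbb E\int_0^\infty F(x(t))\,dt$ under neutral drift (Methods).

**Theorem 1.** *Consider average payoffs under PC ($n=1$) or DB ($n=2$), with any distribution $\mu$ of the first cooperator. On every connected non-complete network, $\langle\mathcal E_n(x,Q^2x)\rangle>0$, and the threshold is*

$$r^\star=\frac{\langle\mathcal E_n(x)\rangle}{\langle\mathcal E_n(x,Q^2x)\rangle}\in(1,\infty). \tag{1}$$

*On a complete network, cooperation is disfavored for every $r$.*

For uniform $\mu$, the numerator and denominator of Eq. (1) are $\tau^{(n)}/(2N)$ and $\Upsilon^{(n)}/(2N)$, so the ratio is that of Ref. [8]. The new content is the sign. Under PC, it follows from a short identity that turns the denominator into a sum of squares. Under DB that argument fails, because $P$ and $Q$ need not commute when degrees differ. We instead show that each node contributes a nonnegative amount to the denominator (Supplementary Note 1).

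### The least favorable networks

**Theorem 2.** *In Theorem 1, every connected non-complete network with maximum degree $k_{\max}$ satisfies*

$$r^\star\le 61000\,k_{\max}^3$$

*under both PC and DB. For the complete network with one edge deleted and uniform $\mu$, both rules give $r^\star=(\tfrac12+o(1))N^3$ as $N\to\infty$.*

Thus the largest finite threshold on $N$ nodes has order $N^3$. On networks of bounded degree, the threshold is bounded independently of $N$. We have not optimized the constant.

### Nonlinear games on weighted networks

Now allow symmetric weights $k_{ij}\ge0$, and keep the formulas for $P$ and $Q$ with $k_i=\sum_jk_{ij}$ and $G_i=k_i+1$. Neighbors are sampled according to $P$. Let a group with cooperator fraction $a$ pay $rc\,\varphi(a)$ to each member. Then $f=c\,(rQ\varphi(Qx)-x)$, where $\varphi$ acts entrywise.

**Theorem 3.** *Consider PC with these average payoffs, any strictly increasing $\varphi:[0,1]\to\mathbb R$, and any initial distribution on states containing both strategies. On every connected weighted network other than the complete network with unit weights, the threshold is*

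$$r^\star_\varphi=\frac{\langle\mathcal E_1(x)\rangle}{\langle\mathcal E_1(Qx,\varphi(Qx))\rangle}\in(0,\infty).$$

*If all difference quotients of $\varphi$ lie in $[a_-,a_+]$ with $a_->0$, then $r^\star_{\rm id}/a_+\le r^\star_\varphi\le r^\star_{\rm id}/a_-$, where $r^\star_{\rm id}$ is the threshold of the linear game.*

### Networks without a threshold under birth-death updating

Let $H(L,n)$ consist of five cliques in a row, of sizes

$$32Ln,\quad 8n,\quad n,\quad n,\quad Ln,$$

with all edges present between consecutive cliques.

**Theorem 4.** *For every sufficiently large integer $L$ and every $n\ge n_0(L)$, a uniformly placed cooperator on $H(L,n)$ is disfavored under BD for every $r\ge0$. This holds for both average and accumulated payoffs. In both cases, the coefficient of $r$ in $\partial_\delta\rho_C|_{\delta=0}$ is strictly negative.*

On these networks, making the public good more productive harms cooperation at first order in $\delta$.

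## Discussion

With average payoffs under PC or DB, any departure from the complete network lets a sufficiently productive public good favor cooperation. One missing edge is enough, although the required synergy factor is then of order $N^3$. Under BD the same statement fails, so the agreement among update rules seen on small networks [8] does not persist.

Several questions remain. We do not decide whether Theorem 1 holds for accumulated payoffs, or whether Theorem 3 holds under DB. Theorem 4 is proved by taking limits and does not identify the smallest counterexample. All our results concern weak selection on a fixed network.

## Methods

### First-order expansion

We use the standard perturbation of the neutral process [2–4]. Fixation probabilities are unaffected by a change of clock, so we work in continuous time. At $\delta=0$, node $i$ copies $j$ at rate $m_{ij}=k_{ij}/k_i$ under PC and DB, and at rate $m_{ij}=k_{ij}/k_j$ under BD.

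The sum $\sum_ik_ix_i$ has drift $\delta\,\mathcal E_1(x,f)+O(\delta^2)$ under PC and $\delta\,\mathcal E_2(x,f)+O(\delta^2)$ under DB. Under BD, the sum $\sum_ix_i/k_i$ has drift $\delta\,\tilde{\mathcal E}(x,f)+O(\delta^2)$, where

$$\tilde{\mathcal E}(x,f)=\sum_{i<j}\frac{k_{ij}}{k_ik_j}(x_i-x_j)(f_i-f_j).$$

Expected occupation times of the transient states are smooth in $\delta$. Integrating the drift until fixation therefore shows that $\partial_\delta\rho_C|_{\delta=0}$ is a positive multiple of

$$\langle\mathcal E_1(x,f)\rangle\ \ \text{(PC)},\qquad \langle\mathcal E_2(x,f)\rangle\ \ \text{(DB)},\qquad \langle\tilde{\mathcal E}(x,f)\rangle\ \ \text{(BD)}. \tag{2}$$

Put $D_{ij}=\langle|x_i-x_j|\rangle$. For $i\neq j$ and a single initial cooperator, Dynkin's formula gives

$$\sum_lm_{il}(D_{ij}-D_{lj})+\sum_lm_{jl}(D_{ij}-D_{il})=\mu_i+\mu_j. \tag{3}$$

Under PC or DB with uniform $\mu$, the numbers $\tau_{ij}=ND_{ij}$ are thus the coalescence times of Refs. [3, 8].

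### Decomposition into node contributions

Let $e_v$ be the indicator of $v$, let $(Mx)_i=\sum_jm_{ij}(x_i-x_j)$, and set

$$\sigma_v=\mu_v+\sum_jm_{vj}D_{vj}.$$

The sum over $j$ is the expected number of strategy changes at $v$. Since cooperation fixes with positive probability, $\sigma_v>0$. Under PC or DB with uniform $\mu$, $N\sigma_v$ is the remeeting time of Ref. [3].

**Lemma 1.** *If $F$ is a quadratic form with $F(\mathbf 1)=0$, then*

$$\langle F\rangle=\sum_v\sigma_v\int_0^\infty F(e^{-tM}e_v)\,dt .$$

*Proof.* The vector $e^{-tM}x$ converges exponentially to a multiple of $\mathbf 1$. Hence $U(x)=\int_0^\infty F(e^{-tM}x)\,dt$ is a well-defined quadratic form, with $U(\mathbf 0)=U(\mathbf 1)=0$ and $\nabla U(x)\cdot Mx=F(x)$. A strategy change at $v$ alters $U$ by $\pm\partial_vU+U(e_v)$. The neutral drift of $U$ is therefore $-F(x)+\sum_vU(e_v)\sum_jm_{vj}|x_v-x_j|$. Integrate this until fixation. ∎

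### Proof of Theorem 3

The expression

$$\mathcal E_1(f,Qg)=\mathcal E_1(f,g)-\sum_i\frac{k_i^2}{G_i}(\Delta f)_i(\Delta g)_i$$

is symmetric in $f$ and $g$. So $Q$, like $P$, is self-adjoint for $\mathcal E_1$. With $a=Qx$, this gives

$$\mathcal E_1(x,Q\varphi(Qx))=\sum_{i<j}k_{ij}(a_i-a_j)\big(\varphi(a_i)-\varphi(a_j)\big)\ge0, \tag{4}$$

with equality only if $Qx$ is constant.

From any mixed state, the process can reach a state with one cooperator. From there it can add cooperators one at a time until fixation. These $N$ states span $\mathbb R^N$. If $Qx$ is constant on each of them, all rows of $Q$ agree. The symmetric nonnegative matrix $(k_{ij}+\mathbf 1_{i=j})$ then has rank one and unit diagonal, so all its entries are 1.

On every other network, Eq. (4) has a positive expected time integral, and Eq. (2) gives the threshold. The comparison with the linear game follows term by term from Eq. (4). ∎

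### Proof of Theorem 1

On a complete network $Q^2x$ is constant, so only the cost remains in Eq. (2). Assume from now on that the network is not complete. Theorem 3 gives the positivity under PC.

For DB, let $h_t=e^{-t\Delta}e_v$ and $V_v=\int_0^\infty\mathcal E_2(h_t,Q^2h_t)\,dt$. Since $(I+P)h_t=2h_t+\dot h_t$, self-adjointness gives $\mathcal E_2(h_t,Q^2h_t)=\mathcal E_1(2Qh_t+Q\dot h_t,Qh_t)$. Hence

$$V_v=2\int_0^\infty\mathcal E_1(Qh_t)\,dt-\tfrac12\mathcal E_1(Qe_v). \tag{5}$$

By Lemma 1, the DB denominator is

$$R:=\langle\mathcal E_2(x,Q^2x)\rangle=\sum_v\sigma_vV_v=2\langle\mathcal E_1(Qx)\rangle-\tfrac12\sum_v\sigma_v\mathcal E_1(Qe_v). \tag{6}$$

The central estimate, proved in Supplementary Note 1, is the following.

**Proposition 1.** *Let $\nu_v$ be the number of neighbors of $v$ that have a neighbor outside $\mathcal G_v$. On every connected unweighted network,*

$$V_v\ge\frac{\nu_v}{15232\,k_v^2}.$$

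A connected non-complete network has a node with $\nu_v\ge1$, so $R>0$. Equation (1) now follows from Eq. (2).

Finally, let $z=Q^2x\in[0,1]^N$. A cooperator $i$ and a defector $j$ at distance at most two share a group, so $z_i-z_j<1$. Thus $\mathcal E_n(x,z)<\mathcal E_n(x)$ whenever $\mathcal E_n(x)>0$, and both vanish otherwise. This gives $r^\star>1$. Reference [13] uses the same kind of edgewise comparison for donation games. ∎

# Supplementary Information

## Supplementary Note 1: Positivity under death-birth updating

We prove Proposition 1. Fix $v$, and write

$$e=e_v,\qquad k=k_v,\qquad \beta=\frac1k,\qquad \kappa=\frac1{3+\beta}.$$

Nodes outside $\mathcal G_v$ are called *far*. For $i\ne v$, let $\mathcal T_i=\mathcal N_i\cap\mathcal N_v$, and let $n_i$ be the number of far neighbors of $i$. Products of vectors are entrywise, and $a^+=\max(a,0)$.

We will bound $V_v$ below by a sum of nonnegative terms, one for each path of length two, minus a loss at each node. We then charge the losses to these paths.

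### 1.1 Reduction to one linear system

Let $g=4\int_0^\infty \exp(-2t)\,h_t\,dt=4(3I-P)^{-1}e$. By Cauchy–Schwarz, $\mathcal E_1(Qg)\le4\int_0^\infty\mathcal E_1(Qh_t)\,dt$. So Eq. (5) yields

$$2(1+\beta)^2V_v\ \ge\ J:=(1+\beta)^2\big[\mathcal E_1(Qg)-\mathcal E_1(Qe)\big]. \tag{S1}$$

Define

$$b=(P+\beta I)e,\qquad s_i=\frac{1-\beta k_i}{G_i},\qquad y=(1-s)b=\frac{(1+\beta)b}{1+b}.$$

On far nodes, $b=y=0$. On $\mathcal G_v$,

$$b_i=\frac1{k_i},\qquad s_i=\frac{b_i-\beta}{1+b_i},\qquad y_i=\beta+s_i .$$

Also $s_v=0$, $-\beta<s_i\le\frac12$, and

$$(1+\beta)Q=P+\beta I+\operatorname{diag}(s)\Delta. \tag{S2}$$

Put $W=(I+P)(3I-P)^{-1}$, so that $g=e+We$, and set

$$w=Wb,\qquad \zeta=\Delta w,\qquad q=P^2e .$$

From $(3I-P)^{-1}e=\kappa e+\kappa(3I-P)^{-1}b$ we get $\Delta We=\kappa(e-q+\zeta)$. Equation (S2) then gives

$$(1+\beta)Qe=y,\qquad (1+\beta)Qg=y+w-\kappa s(q-\zeta).$$

Expanding, and discarding $\kappa^2\mathcal E_1(s(q-\zeta))\ge0$, we obtain

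$$J\ge(2y+w,\zeta)-2\kappa\big(s(q-\zeta),\Delta y+\zeta\big).$$

For $i\neq v$ we have $q_i=k_i^{-1}\sum_{j\in\mathcal T_i}b_j$. Put $q'_i=k_i^{-1}\sum_{j\in\mathcal T_i}y_j$, so that $(\Delta y)_i=y_i-\beta b_i-q_i'$. The value of $q'_v$ is irrelevant because $s_v=0$. Collecting terms gives

$$J\ge(2b-\chi+w,\zeta)-2\kappa(sq,\Delta y)+2\kappa(s\zeta,\zeta-q-q'), \tag{S3}$$

where $\chi=2\kappa\,sb\,(2+2\beta+s)$.

### 1.2 The positive term

A *wedge* $(m;ij)$ consists of a center $m$ and an unordered pair $\{i,j\}$ of its neighbors. For any vectors $f,f'$,

$$\mathcal E_2(f,f')=\sum_{(m;ij)}\frac{(f_i-f_j)(f'_i-f'_j)}{k_m}.$$

Give each wedge the value

$$\lambda(m;ij)=\frac{(b_i-b_j)^2}{k_m(1+b_i)(1+b_j)}.$$

Let $\Lambda_m$ be the total value of the wedges centered at $m$, and $\Lambda=\sum_m\Lambda_m$. Then

$$(1+\beta)\Lambda_m=\sum_{j\in\mathcal N_m}b_j\big(y_j-(Py)_m\big). \tag{S4}$$

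The definition of $W$ gives $4\zeta=(I-P^2)(b+w)$ and $(I-P^2)(b-w)=2\Delta\zeta$. The second identity implies $\mathcal E_2(b,w)=\mathcal E_2(w)+2(\zeta,\zeta)$. Therefore

$$
\begin{aligned}
4(2b-\chi+w,\zeta)&=\mathcal E_2(2b-\chi+w,\,b+w)\\
&=2\mathcal E_2(b)-\mathcal E_2(\chi,b)+6(\zeta,\zeta)+4\mathcal E_2(w)-\mathcal E_2(\chi,w)\\
&\ge2\mathcal E_2(b)-\mathcal E_2(\chi,b)-\tfrac1{16}\mathcal E_2(\chi)+6(\zeta,\zeta).
\end{aligned}\tag{S5}
$$

The key point is that $\chi_i$ depends only on $b_i$. It equals $\chi(b_i)$, where

$$\chi(a)=2\kappa\,a\,s(a)\big(2+2\beta+s(a)\big),\qquad s(a)=\frac{a-\beta}{1+a}.$$

For $0\le a<a'\le1$, put $\psi=1/((1+a)(1+a'))\in[\frac14,1]$. The difference quotient of $\chi$ between $a$ and $a'$ is

$$\gamma=2\kappa\big(1-(1+\beta)\psi\big)\big(2+2\beta+s(a')\big)+2\kappa(1+\beta)\,a\,s(a)\,\psi .$$

In particular, $|\gamma|\le4$. We bound the two terms from above.

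- We have $1-(1+\beta)\psi\le(1-\psi)(1-\beta/3)$ and $0<2+2\beta+s(a')\le(5+3\beta)/2$. So the first term is at most $\frac53(1-\psi)$.
- We have $(1+\beta)s(a)\le a/(1+a)$, $\ a(2+a)\psi\le1-\psi$, and $6a\le(1+a)(2+a)$. So the second term is at most $\frac19(1-\psi)$.

Thus $-4\le\gamma\le\frac{16}9(1-\psi)\le\frac43$, and

$$\gamma+\frac{\gamma^2}{16}\le\frac{52}{27}(1-\psi)\le2(1-\psi).$$

Applied wedge by wedge, this shows that the last line of Eq. (S5) is at least $2\Lambda+6(\zeta,\zeta)$.

Insert this into Eq. (S3) and minimize over each $\zeta_i$, noting that $\frac32+2\kappa s_i\ge1$. The result involves only local quantities:

$$J\ge\frac\Lambda2-\sum_{i\ne v}(A_i+B_i), \tag{S6}$$

$$A_i=2\kappa k_is_iq_i(\Delta y)_i,\qquad B_i=\frac{\kappa^2k_is_i^2(q_i+q_i')^2}{\frac32+2\kappa s_i}.$$

We now bound $\sum(A_i+B_i)$ by a linear combination of wedge values. The coefficient of a wedge is called its *charge*. We need every charge to be at most $\frac12$.

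### 1.3 Losses at far nodes

Let $m$ be far. If $\mathcal T_m$ is empty, there is no loss. Otherwise $(\Delta y)_m=-q_m'$ and $q'_m/q_m\in[\frac12,2]$. Hence $(q_m+q_m')^2\le\frac92q_mq_m'$, and

$$A_m+B_m\le\kappa k_mq_mq'_m\big(-2s_m+\tfrac92\kappa s_m^2\big).$$

This is nonpositive if $s_m\ge0$.

If $s_m<0$, then $k_m>k$. Since $y_j$ increases with $b_j$ and $|\mathcal T_m|\le k$, Eq. (S4) and Chebyshev's sum inequality give

$$(1+\beta)\Lambda_m\ge\Big(\frac{k_m^2}{k}-k_m\Big)q_mq'_m=G_m|s_m|\,k_mq_mq_m' .$$

Here $G_m\ge3$, $(1+\beta)\kappa\le\frac12$, and $\kappa|s_m|\le\frac14(1-2/G_m)$. It follows that

$$A_m+B_m\le\frac{1+\frac9{16}(1-2/G_m)}{G_m}\,\Lambda_m\le\frac25\Lambda_m .$$

So wedges with a far center have charge at most $\frac25$.

### 1.4 Losses at neighbors

For $i\in\mathcal N_v$, write

$$\frac{A_i}{2\kappa}=s_i\sum_{j\in\mathcal T_i}b_j(s_i-s_j)+s_i\sum_{j\in\mathcal T_i}b_j\big(y_j-(Py)_i\big).$$

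We have $(Py)_i-\beta=b_i\big(\sum_{j\in\mathcal T_i}s_j-\beta n_i\big)$. By Eq. (S4), the second term therefore equals

$$s_i\big[(1+\beta)\Lambda_i-\beta^2b_in_i\big]+\beta b_is_i\sum_{j\in\mathcal T_i}s_j .$$

The bracket lies in $[0,(1+\beta)\Lambda_i]$, because the wedges $(i;vm)$ with $m$ far have total value $\beta^2b_in_i/(1+\beta)$.

Sum over $i$, and group the remaining terms by triangles $\{v,i,j\}$. Each triangle contributes

$$
\begin{aligned}
&(s_ib_j-s_jb_i)(s_i-s_j)+\beta(b_i+b_j)s_is_j\\
&\qquad=(1-\beta)(s_ib_j-s_jb_i)(s_i-s_j)+\beta(b_js_i^2+b_is_j^2).
\end{aligned}
$$

Direct substitution gives three identities:

$$s_ib_j-s_jb_i=\beta(b_i-b_j)-b_ib_j(s_i-s_j),$$

$$\beta(b_i-b_j)(s_i-s_j)=(1+\beta)\lambda(v;ij),\qquad b_js_i^2=\frac{1+\beta}{1+b_i}\lambda(j;iv).$$

Consequently,

$$
\begin{aligned}
\sum_{i\in\mathcal N_v}A_i\le{}&2\kappa(1+\beta)\sum_{j\in\mathcal N_v}s_j^+\Lambda_j+2\kappa(1-\beta^2)\sum_{\text{triangles }\{v,i,j\}}\lambda(v;ij)\\
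&+2\kappa(1+\beta)\sum_{i\in\mathcal N_v}\sum_{j\in\mathcal T_i}\frac{\beta}{1+b_i}\lambda(j;iv).
\end{aligned}\tag{S7}
$$

The term $B_i$ vanishes unless $\mathcal T_i$ is nonempty. In that case $\beta\le\frac12$, and $b_j\le\frac12$ for $j\in\mathcal T_i$. Since $(b_j+y_j)^2/b_j$ increases with $b_j$ on $(0,1]$,

$$\kappa^2(b_j+y_j)^2\le\frac{\kappa^2(5+2\beta)^2}{18}\,b_j\le\frac8{49}b_j .$$

Also $\frac32+2\kappa s_i\ge\frac{17}{14}$. From $|\mathcal T_i|\le\min(k_i,k)-1$ we get $|\mathcal T_i|/G_i\le(1-\beta)/(1+\beta)$. Cauchy–Schwarz now yields

$$B_i\le\frac{16}{119}\,\frac{|\mathcal T_i|}{k_i}\sum_{j\in\mathcal T_i}b_js_i^2\le\frac{16}{119}(1-\beta)\sum_{j\in\mathcal T_i}\lambda(j;iv). \tag{S8}$$

### 1.5 Balancing the charges

In Eq. (S7), the charge on a triangle wedge $(v;ij)$ exceeds $\frac12$ by

$$\varepsilon=\big(2\kappa(1-\beta^2)-\tfrac12\big)^+=\frac{(1-\beta-4\beta^2)^+}{2(3+\beta)}\le\frac16 .$$

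We transfer this excess to other wedges. A transfer is needed only if $k\ge3$ and $b_i\ne b_j$. Label the nodes so that $b_j<b_i$. Since $b_i\le\frac12$ and degrees are integers, $b_j\le\frac13$. We claim that

$$\beta(b_i-b_j)^2\le b_j(b_i-\beta)^2+\beta b_jn_jb_i^2 .$$

This is immediate if $b_j\ge\beta$. Otherwise, put $\eta=1-b_j/\beta=b_j(k_j-k)\le b_jn_j$. Then $b_j=(1-\eta)\beta$, so convexity gives $(b_i-b_j)^2\le(1-\eta)(b_i-\beta)^2+\eta b_i^2$, which proves the claim. Dividing by $1+b_i$ gives

$$\lambda(v;ij)\le(1+\beta)\lambda(j;iv)+\beta\sum_{m\in\mathcal N_j\text{ far}}\lambda(j;im).$$

Apply this inequality to the excess $\varepsilon\lambda(v;ij)$. All wedges centered at $v$ then have charge at most $\frac12$, and each other wedge receives a transfer from at most one triangle. It remains to check the wedges centered at a neighbor $j$ of $v$.

**Triangle wedges $(j;iv)$ without a transfer.** By Eqs. (S7) and (S8), the charge is at most

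$$2\kappa(1+\beta)\Big(s_j^++\frac\beta{1+b_i}\Big)+\frac{16}{119}(1-\beta). \tag{S9}$$

Since $s_j^++\beta=\max(y_j,\beta)\le(1+\beta)/3$, this is at most

$$\frac{2(1+\beta)^2}{3(3+\beta)}+\frac{16}{119}(1-\beta).$$

This function is convex on $[0,\frac12]$, with endpoint values $\frac29+\frac{16}{119}$ and $\frac{59}{119}$. So the charge is at most $\frac{59}{119}$.

**Triangle wedges $(j;iv)$ with a transfer.** The bound (S9) increases by $(1+\beta)\varepsilon$. Since $b_j<b_i$ and $b_j\le\frac13$,

$$s_j^++\frac\beta{1+b_i}\le\frac{\max(b_j,\beta)}{1+b_j}\le\max\big(\tfrac14,\beta\big).$$

For $\beta=\frac13$, the charge is at most $\frac4{15}+\frac2{45}+\frac2{21}<\frac{10}{21}$. For $\beta\le\frac14$, it is at most

$$\frac{(1+\beta)(2-\beta-4\beta^2)}{2(3+\beta)}+\frac{1-\beta}7\le\frac13+\frac\beta{18}+\frac{1-\beta}7\le\frac{10}{21}<\frac{59}{119}.$$

**All other wedges centered at $j$.** A wedge center has degree at least two, so $2\kappa(1+\beta)s_j^+\le\frac29$. A transfer adds at most $\frac16$, so the total is below $\frac25$.

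Every wedge not centered at $v$ thus has charge at most $\frac{59}{119}=\frac12-\frac1{238}$. By Eq. (S6),

$$J\ge\frac1{238}\sum_{m\ne v}\Lambda_m .$$

Suppose that $j\in\mathcal N_v$ has a far neighbor. Then $b$ takes both values $\beta$ and $0$ on $\mathcal N_j$, so

$$\Lambda_j\ge\frac14\sum_{i\in\mathcal N_j}\big(b_i-(Pb)_j\big)^2\ge\frac{\beta^2}8 .$$

Equation (S1) and $2(1+\beta)^2\le8$ now give $V_v\ge\nu_v\beta^2/(8\cdot238\cdot8)$, which is Proposition 1. ∎

## Supplementary Note 2: The order of the largest threshold

We prove Theorem 2.

### 2.1 Upper bound

We have $\langle\mathcal E_2(x)\rangle\le2\langle\mathcal E_1(x)\rangle\le\sum_vk_v\sigma_v$. By Eq. (6), $\langle\mathcal E_1(Qx)\rangle\ge R/2$. Under either rule, Proposition 1 therefore gives

$$r^\star\le\frac{\sum_vk_v\sigma_v}R\le15232\,\frac{\sum_vk_v\sigma_v}{S},\qquad S=\sum_v\frac{\sigma_v\nu_v}{k_v^2}.$$

Let $\mathcal U$ be the set of nodes adjacent to all other nodes. Every $v\notin\mathcal U$ has $\nu_v\ge\max(1,|\mathcal U|)$. In particular,

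$$\sum_{v\notin\mathcal U}k_v\sigma_v\le k_{\max}^3S.$$

Suppose that $\mathcal U$ is nonempty. Insert the triangle inequalities $D_{lj}\ge D_{il}-D_{ij}$ and $D_{il}\ge D_{jl}-D_{ij}$ into Eq. (3). This gives $4D_{ij}\ge\sigma_i+\sigma_j$ for $i\ne j$. Summing over the neighbors of any $v\notin\mathcal U$ yields $3k_v\sigma_v\ge\sum_{j\in\mathcal U}\sigma_j$. Since $|\mathcal U|(N-|\mathcal U|)\ge N-1$,

$$S\ge\frac{|\mathcal U|(N-|\mathcal U|)}{3k_{\max}^3}\sum_{j\in\mathcal U}\sigma_j\ge\frac1{3k_{\max}^3}\sum_{j\in\mathcal U}k_j\sigma_j .$$

In all cases $\sum_vk_v\sigma_v\le4k_{\max}^3S$, so $r^\star\le60928\,k_{\max}^3$.

### 2.2 Complete network with one edge deleted

Let the missing edge be $\{1,2\}$, and take $\mu$ uniform. The number $\tau_{ij}=ND_{ij}$ is the expected number of steps until two walkers meet, when a randomly chosen walker moves at each step.

Each step causes a meeting with probability at most $1/(N-2)$, so $\tau_{ij}\ge N-2$ for $i\ne j$. From an adjacent pair, the walkers meet with probability at least $1/(N-1)$, and move to $\{1,2\}$ with probability at most $1/(2(N-1))$. Hence the function equal to $N$ on adjacent pairs and $N+1$ on $\{1,2\}$ is a supersolution of the equations for $\tau_{ij}$. It follows that $D_{ij}=1+O(1/N)$ for $i\neq j$, and $\sigma_v=1+O(1/N)$.

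Both numerators in Eq. (1) are therefore $(\frac12+o(1))N^2$. With $\bar x=\sum_ix_i/N$,

$$\mathcal E_1(Qx)=\frac{N-2}{(N-1)^2}\big[(x_1-\bar x)^2+(x_2-\bar x)^2\big].$$

If $\sum_ia_i=0$, then $\langle(\sum_ia_ix_i)^2\rangle=-\frac12\sum_{i,j}a_ia_jD_{ij}$. Thus $\langle(x_1-\bar x)^2\rangle=\frac12+o(1)$, and likewise for node 2. The PC denominator is therefore $(1+o(1))/N$.

Also $\sum_v\sigma_v\mathcal E_1(Qe_v)=(2+o(1))/N$, so Eq. (6) gives $R=(1+o(1))/N$. Both thresholds are $(\frac12+o(1))N^3$. ∎

## Supplementary Note 3: Counterexamples under birth-death updating

We prove Theorem 4. Put $\omega_i=1$ for average payoffs and $\omega_i=G_i/(Ln)$ for accumulated payoffs. The cost form $\tilde{\mathcal E}(x,\omega x)$ is nonnegative in every state. By Eq. (2), it suffices to prove $\langle F\rangle<0$ for

$$F(x)=\tilde{\mathcal E}(x,\omega Q^2x)=\sum_i\frac{\omega_i}{k_i}(Mx)_i(Q^2x)_i .$$

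### 3.1 The limit $n\to\infty$ at fixed $L$

Index the cliques by $a=1,\dots,5$, and write their sizes as $n\ell_a$, where $\ell=(32L,8,1,1,L)$. The vector $Q^2x$ is constant on each clique and depends only on the vector $X$ of clique means. So $F$ is a quadratic form in $X$. The clique means of $Mx$ also depend only on $X$.

Put $\Gamma_a=\sum_{|a'-a|\le1}\ell_{a'}$ and $u_a=\ell_a/\Gamma_a$. As $n\to\infty$, the reduced operators and form converge to

$$(\bar MX)_a=\sum_{|a'-a|=1}u_{a'}(X_a-X_{a'}),\qquad(\bar QX)_a=\frac1{\Gamma_a}\sum_{|a'-a|\le1}\ell_{a'}X_{a'},$$

$$\bar F(X)=\sum_a\omega_au_a(\bar MX)_a(\bar Q^2X)_a ,$$

where $\omega_a=1$ or $\omega_a=\Gamma_a/L$.

By symmetry, $D_{ij}$ depends only on the cliques of the distinct nodes $i$ and $j$. Evaluating Eq. (3) at a pair that minimizes $D_{ij}$ gives $\min_{i\ne j}D_{ij}\ge k_{\min}/N$. This is bounded away from zero as $n\to\infty$.

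Divide Eq. (3) by $D^*=\max D_{ij}$. Its right side and its meeting terms become $O(1/n)$. Any subsequential limit of $D_{ij}/D^*$ is therefore harmonic for two independent copies of the irreducible chain generated by $-\bar M$. Such a limit is constant, and so equals 1. For $v$ in clique $a$, we obtain

$$\frac{\sigma_v}{D^*}\to\theta_a:=\sum_{|a'-a|\le1}u_{a'} .$$

The clique means of $e_v$ are $e_a/(n\ell_a)$. Lemma 1 therefore gives

$$\frac{n\langle F\rangle}{D^*}\to\Phi(L):=\sum_{a=1}^5\frac{\theta_a}{\ell_a}\bar V_a,\qquad\bar V_a=\int_0^\infty\bar F(e^{-t\bar M}e_a)\,dt. \tag{S10}$$

We show that $\Phi(L)$ has a negative limit.

### 3.2 The limit $L\to\infty$

We eliminate fast states, a standard device also used for BD in Ref. [13]. As $L\to\infty$,

$$u_1,u_5\to1,\qquad u_3=\tfrac1{10},\qquad Lu_2\to\tfrac14,\qquad Lu_4\to1 .$$

Set $t=44LT$. On this clock, the chain leaves states 1, 3 and 5 at bounded rates. It leaves states 2 and 4 at rates of order $L$, moving to state 3 with probability tending to $\frac1{11}$. So for each $T>0$, the vector $e^{-44LT\bar M}e_a$ converges to $h(T)$, where

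$$h_2=\frac{10h_1+h_3}{11},\qquad h_4=\frac{10h_5+h_3}{11},$$

$$h_1'=d_1,\qquad h_5'=4d_5,\qquad h_3'=-10(d_1+4d_5). \tag{S11}$$

Here $d_1=h_3-h_1$ and $d_5=h_3-h_5$, and $(h_1,h_3,h_5)$ starts from the corresponding entries of $e_a$.

The integrals in Eq. (S10) converge as well. Each $Lu_au_{a+1}$ and each $\omega_a$ is bounded, so $|44L\bar F(X)|\le C(\max X-\min X)$ on $[0,1]^5$, with $C$ independent of $L$. The third column of the transition matrix at $T=1$ is bounded below uniformly for large $L$. Hence $\max X-\min X$ decays exponentially in $T$ along the flow, uniformly in $L$, and dominated convergence applies.

In particular, all $\bar V_a$ are bounded. For $a=1,5$, we have $\theta_a/\ell_a\to0$. For $a=2,4$, the limit $h$ is zero, so $\bar V_a\to0$. Since $\theta_3\to\frac1{10}$,

$$\lim_{L\to\infty}\Phi(L)=\frac1{10}\lim_{L\to\infty}\bar V_3 .$$

For $a=3$, Eq. (S11) gives

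$$d_1'=-11d_1-40d_5,\qquad d_5'=-10d_1-44d_5,\qquad d_1(0)=d_5(0)=1. \tag{S12}$$

The limit $z$ of $\bar Q^2h$ satisfies

$$z_1=h_1,\qquad z_5=h_5,\qquad z_3=h_3-\tfrac6{55}(8d_1+d_5).$$

The summands of $44L\bar F$ with indices 2 and 4 tend to zero, because $Lu_2$ and $Lu_4$ are bounded while the corresponding entries of $\bar MX$ tend to zero along the flow.

### 3.3 Average payoffs

The limiting integrand is

$$-z_1h_1'-\tfrac1{10}z_3h_3'-z_5h_5'=\frac{7d_1^2-198d_1d_5+196d_5^2}{55}.$$

Let $I_{aa'}=\int_0^\infty d_ad_{a'}\,dT$. Integrating the derivatives of $d_1^2$, $d_1d_5$ and $d_5^2$ along Eq. (S12) gives

$$22I_{11}+80I_{15}=1,\qquad10I_{11}+55I_{15}+40I_{55}=1,\qquad20I_{15}+88I_{55}=1 .$$

The solution is $I_{11}=\frac5{462}$, $I_{15}=\frac1{105}$, $I_{55}=\frac{17}{1848}$. Hence

$$\lim_{L\to\infty}\bar V_3=\frac{700-17424+16660}{55\cdot9240}=-\frac8{63525}<0 .$$

### 3.4 Accumulated payoffs

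Now $\omega\to(32,32,0,1,1)$, so the limiting integrand is $-32h_1h_1'-h_5h_5'$. Both $h_1$ and $h_5$ start at zero. Both tend to $\frac1{21}$, since $h_1+h_3/10+h_5=\frac1{10}$ is conserved. Hence

$$\lim_{L\to\infty}\bar V_3=-\frac{33}{2\cdot21^2}<0 .$$

For either payoff convention, $\Phi(L)<0$ for all large $L$. By Eq. (S10), $\langle F\rangle<0$ for all $n\ge n_0(L)$. ∎
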